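# An Elementary Proof of the Characterization of Proper Positive-Only Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive-only learning, the learner sees only positive examples but is charged for errors on both sides of the target. Ben-David, Mansouri, Mehrotra, and Zampetakis [BMMZ26] proved that a class is properly learnable in this model exactly when it has finite VC dimension and satisfies uniform exterior separability. Their proof imports four theorems of VC theory, and its central step applies uniform convergence to the dual class. We give a short proof that imports none of them and uses only union bounds, symmetry, and Markov's inequality. The main observation is that independent runs of a sufficiently confident learner already form the list of hypotheses that the characterization asks for. The argument also shortens this list from $O(2^d\log(1/\eta)/\eta)$ to $\lceil (d+2)/\eta\rceil$ for classes of VC dimension $d$. Some classes require length $d/\eta$.

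## 1 Introduction

A PAC learner is normally trained on examples of both labels. In the positive-only model, studied since [Nat87], the negative examples are withheld, although false positives still count as errors. An improper learner can avoid false positives by returning the intersection of all concepts that contain the sample. A proper learner must return a member of the class, and this intersection need not be one.

[BMMZ26] determined when a proper learner can nevertheless succeed. The class must have finite VC dimension, and each such intersection must be approximable by a bounded list of concepts. They call the second condition *uniform exterior separability* (UES).

The hard part of their theorem is to extract bounded lists from a learner. They first obtain a distribution over hypotheses. They then sparsify it by passing to the dual class, bounding its VC dimension, and applying a second-order uniform convergence theorem. This leads us to ask:

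> *Can the characterization be proved directly from the definition of learning?*

**Our contributions.** We show that it can.

1. **A self-contained proof (Theorem 1).** We prove both directions with four short lemmas. The proof uses no dual class, uniform convergence, Sauer's lemma, or concentration bound.
2. **Nearly optimal lists (Theorem 2).** The same lemmas give lists whose length is linear in the VC dimension. The earlier bound was exponential in it.

### 1.1 Related Work

**Proper Positive-Only Learning.** Theorem 1 and the definition of UES are due to [BMMZ26]. We reuse three of their elementary ideas: placing half of the test distribution on one exterior point, learning by a random draw from a list, and averaging to find a hypothesis that avoids finitely many exterior points. We replace their sparsification step, which follows [MY16], and all their other appeals to VC theory.

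**Bounded Overlap.** The closest statement to our key step, Lemma 6, is the finite selection lemma in the study of deterministic learners by Ben-David, Mansouri, and Mehrotra [BMM26]. It chooses consistent hypotheses whose exterior parts overlap at most $d^\star+1$ times, where $d^\star$ is the dual VC dimension. It too uses independent draws and a union bound. However, it draws from UES lists, and it counts events using their bounded length and $d^\star$. It therefore assumes the condition that we need to derive.

**Stars and the Closure Algorithm.** Our auxiliary parameter is the one-centered star number [HY15, Han24], which governs improper positive-only learning. Lemma 5 is a version of the known lower bound for that problem [Ger89; KV94, Exercise 3.7]. Lemmas 3 and 4 adapt the classical analysis of intersection-closed classes, in which minimal spanning sets are shattered and a leave-one-out argument bounds the error [Nat87, HSW90, HLW94]. We prove all three in full.

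## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$, and $U_S$ for the uniform distribution on a finite nonempty set $S$. Throughout, $\mathcal H$ is a nonempty family of subsets of a domain $\mathcal X$. The *trace* of $h$ on $Y$ is $h\cap Y$. A finite set $Y$ is *shattered* if all its subsets are traces of members of $\mathcal H$. The VC dimension $d$ is the supremum of the sizes of shattered sets.

**Positive-only learning.** An instance consists of a distribution $\mathcal D$ on $\mathcal X$ and a target $\ell\in\mathcal H$ with $\mathcal D(\ell)>0$. Examples are drawn from $\mathcal D_+=\mathcal D(\,\cdot\mid\ell)$, and the error of $h$ is $\mathcal D(h\triangle\ell)$.

**Learning algorithms and sample complexity.** A proper learner $\mathcal A$ maps a finite multiset and a sequence of random bits to a member of $\mathcal H$. It *learns* $\mathcal H$ if there is a function $m\colon(0,1)^2\to\{1,2,\dots\}$ such that, for every instance and all $n\ge m(\varepsilon,\delta)$,
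$$\Pr_{S_+\sim\mathcal D_+^n,\ \mathcal A}\big(\mathcal D(\mathcal A(S_+)\triangle\ell)\le\varepsilon\big)\ge1-\delta .$$
As is implicit in [BMMZ26], events whose probabilities we take are assumed measurable (see Appendix B.2).

**Version space and closure.** For finite $S\subseteq\mathcal X$, let $\mathcal H_S=\{h\in\mathcal H:S\subseteq h\}$. Call $S$ *realizable* if $\mathcal H_S\neq\varnothing$, and in that case put
$$\operatorname{CLOS}(S)=\bigcap_{h\in\mathcal H_S}h .$$
The closure contains $S$ and is monotone in $S$. A point is *exterior* to $S$ if it lies outside $\operatorname{CLOS}(S)$, that is, if some concept contains $S$ and omits the point.

## 3 Characterizing Conditions

The first definition is the condition in the characterization.

**Definition 1 (Uniform Exterior Separability; [BMMZ26]).** An *$\eta$-list* for $S$ is a nonempty sequence $h_1,\dots,h_M\in\mathcal H_S$ such that each point exterior to $S$ lies in $h_i$ for at most $\eta M$ indices $i$. The class $\mathcal H$ satisfies *UES* if for every $\eta>0$ there is an integer $M(\eta)$ such that every finite nonempty realizable $S$ has an $\eta$-list of length $M(\eta)$.

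The second appears only in the proof, where it serves both directions.

**Definition 2 (Stars; cf. [Han24]).** A *star* is a finite realizable set $Y$ in which every $y\in Y$ is exterior to $Y\setminus\{y\}$. Equivalently, $Y$ and all the sets $Y\setminus\{y\}$ are traces on $Y$. We write $s$ for the supremum of the sizes of stars.

Every shattered set is a star, so $d\le s$.

## 4 Our Results

Our main result is a new proof of the following theorem. It is given in Appendix A.

**Theorem 1 (Main characterization; [BMMZ26, Theorem 4]).** *These two statements are equivalent:*

1. *$\mathcal H$ has a proper positive-only learner.*
2. *$\mathcal H$ satisfies UES and $d<\infty$.*

The lists of [BMMZ26] have length $O(d^\star\log(1/\eta)/\eta)$, where $d^\star<2^{d+1}$. The new proof removes both the logarithm and the exponential.

**Theorem 2 (Short lists suffice).** *If $\mathcal H$ has a proper positive-only learner, then UES holds with $M(\eta)=\lceil(d+2)/\eta\rceil$. For every $d\ge1$, some properly learnable class of VC dimension $d$ requires $M(\eta)\ge d/\eta$ for all $\eta\in(0,1)$.*

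Theorem 2 is proved in Appendix B.1.

## 5 Technical Overview

The table shows what replaces each result imported by the original proof.

| Step | Imported in [BMMZ26] | Used here |
|---|---|---|
| False negatives are rare | Realizable VC bound [BEHW89] | Symmetry among $n+1$ examples |
| $d$ is finite | PAC lower bound, through a reduction | Deleting one point of a star |
| UES is necessary | Dual VC bound [Ass83] and second-order uniform convergence [BBL05] | A union bound over subsets of $[M]$ |

**Sufficiency.** The learner returns a random member of a list for its sample, which makes false positives rare. A false negative must be exterior to the sample. Among $n+1$ examples, those that are exterior to the other $n$ form a star, and under UES a star has at most $d+1$ points.

**Necessity.** A learner cannot notice that one point has been deleted from a very large star, so $s$ is finite.

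To build a list for $S$, run the learner $M$ times on independent samples from $U_S$. Each fixed exterior point is unlikely to lie in any output. The obstacle is that there may be infinitely many such points, and this is why [BMMZ26] use uniform convergence.

We look at only one point for each *set of runs*. If some runs share an exterior point, choose one using those runs alone. The other runs are independent of it, so they are all likely to omit it. There are only $2^M$ sets of runs, and we may choose the confidence parameter *after* $M$. Hence we can arrange that every set of runs that shares an exterior point shares one that all other runs omit.

Now suppose $t$ runs share an exterior point. Then any $t-1$ of them share a point omitted by the remaining one. These points give a star of size $t-1$, so $t\le s+1$, however large $M$ is.

## 6 Conclusion and Future Work

Both directions of the characterization follow from elementary facts about stars. The proof also shows that the overlap of a list can be bounded independently of its length. The best such bound over learnable classes of VC dimension $d$ lies between $d$ and $d+2$, and we have not tried to determine it. It would be interesting to know whether stars can also simplify the deterministic learners of [BMM26].

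## A Proof of Main Result

This appendix contains the whole proof of Theorem 1. It relies only on the definitions in Sections 2 and 3.

### A.1 Part 1 ($2\Rightarrow1$)

Assume that $\mathcal H$ satisfies UES and that $d<\infty$.

**Lemma 3 (Stars are almost shattered).** *We have $s\le d+1$.*

*Proof.* Let $Y$ be a star and let $\varnothing\ne S\subseteq Y$. By monotonicity, every point of $Y\setminus S$ is exterior to $S$. So the members of a $(1/|Y|)$-list for $S$ contain on average at most $|Y\setminus S|/|Y|<1$ points of $Y\setminus S$, and one of them has trace $S$ on $Y$. Thus every nonempty subset of $Y$ is a trace, and removing any one point from $Y$ leaves a shattered set. ∎

**Lemma 4 (Error of a random list member).** *Fix an instance. Let $S$ be the set of points in a sample $x_1,\dots,x_n\sim\mathcal D_+$, where $n\ge1$, and let $h$ be a uniformly random member of an $\eta$-list for $S$. Then*
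$$\mathbb E\,\mathcal D(h\triangle\ell)\le\eta+\frac{s}{n+1}.$$

*Proof.* Every point outside $\ell$ is exterior to $S$, so it lies in $h$ with probability at most $\eta$. Hence $\mathbb E\,\mathcal D(h\setminus\ell)\le\eta$.

Draw one more independent example $x_0\sim\mathcal D_+$. Call $i\in\{0,\dots,n\}$ *essential* if $x_i$ is exterior to $\{x_j:j\ne i\}$. The points with essential indices are distinct, lie in $\ell$, and by monotonicity form a star. So at most $s$ indices are essential. Since $h\supseteq\operatorname{CLOS}(S)$, symmetry gives
$$\mathbb E\,\mathcal D(\ell\setminus h)\le\Pr(x_0\notin h)\le\Pr(0\text{ is essential})\le\frac{s}{n+1}.\qquad∎$$

The learner outputs $h$ as in Lemma 4 with $\eta=1/(n+1)$. On empty or non-realizable samples it outputs a fixed concept. It is proper, and by Lemmas 3 and 4 its expected error is at most $(d+2)/(n+1)$. By Markov's inequality, it learns $\mathcal H$ with $m(\varepsilon,\delta)=\lceil(d+2)/(\varepsilon\delta)\rceil$.

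### A.2 Part 2 ($1\Rightarrow2$)

Assume that a proper learner $\mathcal A$ learns $\mathcal H$ with sample complexity $m$. Let $S$ be finite, nonempty, and realizable, let $\varepsilon<1/2$, and let $n=m(\varepsilon,\delta)$. Then
$$\Pr_{S_+\sim U_S^n,\ \mathcal A}\big(x\in\mathcal A(S_+)\big)\le\delta\qquad\text{for every }x\text{ exterior to }S. \tag{1}$$
To see this, take a target that contains $S$ and omits $x$, and let $\mathcal D=\frac12U_S+\frac12U_{\{x\}}$. Then $\mathcal D_+=U_S$, and any output containing $x$ has error at least $1/2$.

**Lemma 5 (Stars are bounded).** *We have $s<4\,m(1/4,1/4)$.*

*Proof.* Let $n=m(1/4,1/4)$, let $Y$ be a star with $|Y|\ge2$, and let $h$ be the output of $\mathcal A$ on a sample from $U_Y^n$. Apply the learning guarantee to $\mathcal D=U_Y$ and a target containing $Y$. With probability at least $3/4$, the output contains at least $3/4$ of $Y$. Hence some $y\in Y$ has $\Pr(y\in h)\ge9/16>1/2$.

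The sample contains $y$ with probability at most $n/|Y|$. Conditioned on avoiding $y$, it has law $U_{Y\setminus\{y\}}^n$, and $y$ is exterior to $Y\setminus\{y\}$. So (1) gives
$$\frac12<\Pr(y\in h)\le\frac{n}{|Y|}+\frac14 ,$$
and therefore $|Y|<4n$. ∎

**Lemma 6 (Independent runs have bounded overlap).** *For every finite nonempty realizable $S$ and every integer $M\ge1$, there are $h_1,\dots,h_M\in\mathcal H_S$ such that each point exterior to $S$ lies in $h_i$ for at most $s+1$ indices $i$.*

*Proof.* Set
$$\varepsilon=\frac1{3|S|},\qquad\delta=\frac1{M2^{M+1}},\qquad n=m(\varepsilon,\delta).$$
Let $h_1,\dots,h_M$ be the outputs of $M$ independent runs of $\mathcal A$, each on a fresh sample from $U_S^n$. Under $\mathcal D=U_S$ and any target containing $S$, missing a point of $S$ costs more than $\varepsilon$. So $\Pr(h_j\notin\mathcal H_S)\le\delta$ for each $j$.

*Step 1 (A union bound).* For $I\subseteq[M]$, let $E_I$ be the set of points exterior to $S$ that lie in $h_i$ for all $i\in I$. Call $I$ *bad* if
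$$\varnothing\neq E_I\subseteq\bigcup_{j\notin I}h_j .$$
Condition on $(h_i)_{i\in I}$, which determines $E_I$. If $E_I$ is empty, then $I$ is not bad. Otherwise fix any $x\in E_I$. For $I$ to be bad, some $h_j$ with $j\notin I$ must contain $x$. These runs are independent of the conditioning, so by (1) this has probability at most $M\delta$.

Thus $\Pr(I\text{ is bad})\le M\delta$ for every $I$. Since $M\delta+2^M M\delta<1$, we can fix an outcome in which every $h_j$ lies in $\mathcal H_S$ and no set is bad.

*Step 2 (An overlap yields a star).* Let $x$ be exterior to $S$, and suppose that $I=\{i:x\in h_i\}$ is nonempty. For each $i\in I$, the set $E_{I\setminus\{i\}}$ contains $x$. As $I\setminus\{i\}$ is not bad, this set also contains a point $y_i\notin h_i$. Hence
$$y_i\in h_j\iff i\ne j\qquad\text{for all }i,j\in I,$$
and in particular the points $y_i$ are distinct.

Pick any $k\in I$ and let $Y=\{y_i:i\in I\setminus\{k\}\}$. Then $h_k\supseteq Y$, and $h_i\cap Y=Y\setminus\{y_i\}$ for each $i\in I\setminus\{k\}$. So $Y$ is a star, and $|I|-1\le s$. ∎

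Lemma 5 gives $d\le s<\infty$. Lemma 6 then gives UES with $M(\eta)=\lceil(s+1)/\eta\rceil$, which does not depend on $S$. This completes the proof of Theorem 1. ∎

## B Proof of Additional Results and Remarks

### B.1 Proof of Theorem 2

**Part 1 (Upper bound).** A properly learnable class satisfies UES and has $d<\infty$, so $s\le d+1$ by Lemma 3. Lemma 6 therefore gives lists of every length with overlap at most $d+2$. Take $M=\lceil(d+2)/\eta\rceil$.

**Part 2 (Lower bound).** Let $\mathcal X=\mathbb Q^{d+1}$, and let $\mathcal H$ consist of the hyperplanes through the origin. The closure of a realizable set is its linear span. A star is thus a linearly independent subset of a hyperplane, so $s\le d$. The first $d$ standard basis vectors are shattered, so the VC dimension is exactly $d$.

To verify UES, let $S$ be realizable, and let $f_0,\dots,f_r$ be a basis of the linear functionals that vanish on $S$. Here $0\le r\le d$. For $t\in[M]$, put
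$$h_t=\ker(f_0+tf_1+\dots+t^rf_r)\in\mathcal H_S .$$
If $x$ is exterior to $S$, then $\sum_k f_k(x)t^k$ is a nonzero polynomial in $t$ of degree at most $d$. So $x\in h_t$ for at most $d$ values of $t$. Hence UES holds, and the class is properly learnable by Theorem 1.

Finally, take $S=\{0\}$. Any $d$ or fewer hyperplanes share a nonzero vector, which is exterior to $S$. An $\eta$-list of length $M$ therefore satisfies $\min(M,d)\le\eta M$. For $\eta<1$, this forces $M\ge d/\eta$. ∎

### B.2 Remarks on the Model

**Measurability.** Besides the learner itself, the convention of Section 2 concerns two events: "$i$ is essential" in Lemma 4 and "$I$ is bad" in Lemma 6. The first asks whether some concept has a given pattern on finitely many random points. The second depends only on which patterns the exterior points have on finitely many random concepts.

Both are automatically measurable when $\mathcal X$ is countable. On general domains, events of the same two kinds must be measurable in the primal and dual uniform convergence theorems used by [BMMZ26]. Step 1 of Lemma 6 needs no measurable choice of $x$. The point serves only to bound each section of the event, and Fubini's theorem then bounds the event.

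**Rates.** Theorem 1 asserts no particular sample complexity, and we chose the shortest analysis. The learner of Appendix A.1 is consistent with its sample. So with $\eta=e^{-n}$, the bound of [BEHW89] applies to it as in [BMMZ26] and gives their sample complexity $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$.
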